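# The Simulation Cost of Differential Sensitivities in Discontinuous Models of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a smooth simulation model, adjoint differentiation delivers all sensitivities for about the price of one. We determine how much of this gain survives when the model jumps. The loss is the bounded output of a branching program with Gaussian drivers, smooth pieces and total variation at most $\Gamma\ge1$. It is exposed to $p$ stresses with exponentially integrable velocities and scores. Estimating all $p$ sensitivities to Euclidean error $\varepsilon$ takes
$$\varepsilon^{-2}\min\{p,\ \Gamma\sqrt p,\ \Gamma^2/\varepsilon\}$$
differentiated model runs, up to a factor polylogarithmic in $1/\varepsilon$, the number of thresholds and the regularity constants. For $p\gtrsim\log(1/\varepsilon)$ and polynomially large regularity constants, we prove a matching worst-case lower bound for algorithms that access the model through runs. We also construct an exactly unbiased estimator whose work-normalised variance grows like $\sqrt p$ up to logarithms, against $p$ for the likelihood ratio method. The bounds apply to Expected Shortfall. Under the same conditions on the tail event, the upper bound also applies to Value-at-Risk sensitivities, up to their common density factor.

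**Key words:** Differential sensitivity, discontinuous models, adjoint differentiation, oracle complexity, Expected Shortfall.

## 1. Introduction

Differential sensitivity measures rank the inputs of a model by the derivatives of a risk measure under small stresses (Hong 2009, Pesenti et al. 2021). A ranking requires the whole vector of derivatives, which can be very long. For smooth models this is no obstacle. A gradient costs a constant multiple of a function evaluation (Baur and Strassen 1983, Griewank and Walther 2008), so pathwise estimators return all sensitivities at once (Giles and Glasserman 2006).

Pesenti et al. (2023) derive the sensitivities of Value-at-Risk (VaR) and Expected Shortfall (ES) for losses that jump when risk factors cross thresholds. Each threshold contributes an expectation conditioned on its own null event, and their numerical study simulates a separate dataset for each one. They leave tree-based predictors, which have very many thresholds, to future work. This raises the question of whether the cost of sensitivity analysis must grow in proportion to the size of a discontinuous model.

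Existing methods do not answer it. The likelihood ratio method (Glynn 1990, Broadie and Glasserman 1996) tolerates any discontinuity, but its total variance is proportional to the number $p$ of stresses. Conditional Monte Carlo (Fu et al. 2009) and generalised likelihood ratios (Peng et al. 2018) rely on analytic structure in the discontinuities. Lee et al. (2018) sum or subsample one surface integral per affine branch condition. Automatic differentiation has been extended to discrete randomness and branching (Arya et al. 2022, Kreikemeyer and Andelfinger 2023), and Suh et al. (2022) show how steep smoothing defeats pathwise estimators. We know of no published result that identifies the optimal cost for a general class of discontinuous models.

We identify it, up to logarithms, for bounded branching programs with Gaussian drivers and total variation at most $\Gamma$. Under the conditions of Theorem 1, there are three regimes.

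| Number of stresses | Runs needed for error $\varepsilon$ | Attained by |
|---|---|---|
| $p\le\Gamma^2$ | $p/\varepsilon^2$ | likelihood ratio method |
| $\Gamma^2\le p\le\Gamma^2/\varepsilon^2$ | $\Gamma\sqrt p/\varepsilon^2$ | a new unbiased estimator |
| $p\ge\Gamma^2/\varepsilon^2$ | $\Gamma^2/\varepsilon^3$ | its pathwise part |

The estimators need no description of the jump set, and they do not need to find every jump. The lower bounds already hold for models with one threshold. We also show that the gain requires both derivative information and an adaptive choice of evaluation points.

The construction smooths a tail indicator along a branching random walk. At each branching, an average is passed through a function that is flat near 0 and 1. Almost every subtree then contributes a constant, so the exact gradient can be recovered from a polylogarithmic number of leaves.

Several ingredients have precedents. Splitting a payoff into a smooth part and a weighted remainder goes back to Fournié et al. (1999); see also Giles (2009). Giles and Haji-Ali (2024) use repeated branching to reduce variance for digital options, and our second-moment recursion is akin to their calculation. Haji-Ali et al. (2022) refine adaptively near a discontinuity, and randomised debiasing is developed by Rhee and Glynn (2015). The lower bound combines a standard information argument (e.g., Duchi et al. 2015) with cells of small surface area, in the spirit of Kindler et al. (2008).

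Section 2 sets up the problem and states the main results. Section 3 constructs the estimators, Section 4 treats restricted designs, and Section 5 gives applications. All proofs are in the Appendix.

## 2. Sensitivities and Their Cost

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1. Branching Loss Model

Let $W\sim N(0,I_n)$ be the vector that drives the simulation. Risk factors, whether dependent or discrete, are functions of $W$.

**Definition 1 (Branching Model).** A *branching model* of depth $m$ consists of

- a *test* $T_\sigma\in C^2(\mathbb R^n)$ for each binary string $\sigma$ of length less than $m$;
- an *output* $g_\sigma\in C^2(\mathbb R^n;[0,1])$ for each binary string $\sigma$ of length $m$.

Given $x\in\mathbb R^n$ and thresholds $u\in\mathbb R^m$, the executed path is defined by $\sigma_j=\mathbf 1\{T_{\sigma_1\dots\sigma_{j-1}}(x)>u_j\}$, and the model returns $g(x;u):=g_\sigma(x)$. The loss is $L:=g(W;0)$.

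This describes a program made of smooth operations and at most $m$ comparisons per execution. Baseline thresholds are absorbed into the tests.

A *run* at $(x,u)$ returns the executed path and the values of its tests and output. For one of these functions, chosen by the user, it also returns the gradient and the product of the Hessian with a given vector. By algorithmic differentiation, a run costs a constant multiple of one execution.

With $W'$ an independent copy of $W$, the *variation* of a bounded function $h$ is
$$V(h):=\sup_{0<t\le1}\frac1t\,\mathbb E\big|h(W\cos t+W'\sin t)-h(W)\big|.$$
Up to a constant, this is Gaussian total variation (cf. Pisier 1986, Ledoux 1994). It measures the mean gradient norm plus the jump sizes integrated over the jump set.

**Definition 2 (Model Class).** Let $\Gamma\ge1$ and $K\ge\max\{4,\Gamma\}$. A branching model belongs to $\mathcal G(\Gamma,K)$ if:

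1. $m\le K$, and all tests and outputs have gradients and Hessians of norm at most $K$;
2. $\mathbb E|g(W;u)-L|\le K\|u\|_\infty$ whenever $\|u\|_\infty\le1/K$;
3. $V(g(\cdot\,;u))\le\Gamma$ whenever $\|u\|_\infty\le1/K$.

Only $\log K$ enters the upper bounds, so $K$ may be very large.

### 2.2. Stressing the Drivers

We consider $p$ stresses. To first order, stress $k$ of size $t\ge0$ moves $W$ by $t$ times the $k$-th row of a $p\times n$ velocity matrix $A(W)$. Its effect on the law of $W$ is described by a score $s_k$.

**Assumption 1.** The matrix $A$ and the score vector $s=(s_1,\dots,s_p)$ are known and satisfy the following.

1. Under stress $k$, the drivers have density $1+ts_k+o(t)$ relative to the law of $W$, with the remainder in $L^1$.
2. $\mathbb E[A(W)\nabla h(W)]=\mathbb E[s(W)h(W)]$ for all bounded $h\in C^1$ with bounded gradient.
3. $\mathbb Ee^{\|A(W)\|}\le3$, and $\mathbb Ee^{|z\cdot s(W)|}\le3$ for every unit vector $z$.

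Part 2 is integration by parts, and part 3 fixes the scale of the stresses. The basic case is that of *additive stresses*, where $p=n$, $A=I$ and $s(x)=x$.

For a measurable weight $\omega:[0,1]\to[-1,1]$, our target is the vector
$$S_\omega:=\int_0^1\omega(y)\,\mathbb E\big[s(W)\mathbf 1_{\{L>y\}}\big]\,dy .$$
For $\omega\equiv1$ it is the sensitivity of the mean.

Let $F$ be the distribution function of $L$ and $q_\alpha$ its left quantile at $\alpha\in(0,1)$. For a risk measure $\varrho$, let $\mathcal S[\varrho]\in\mathbb R^p$ collect its derivatives at $t=0$ under the $p$ stresses. The next representation is standard.

**Proposition 1 (Score Representation).** *Let Assumption 1 hold. If $F(y)>\alpha$ for all $y>q_\alpha$, then $(1-\alpha)\,\mathcal S[\mathrm{ES}_\alpha]=S_\omega$ with $\omega(y)=\mathbf 1_{\{y>q_\alpha\}}$. If $F$ has a derivative $f(q_\alpha)>0$ at $q_\alpha$, then*
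$$f(q_\alpha)\,\mathcal S[\mathrm{VaR}_\alpha]=\mathbb E\big[s(W)\mathbf 1_{\{L>q_\alpha\}}\big].$$

### 2.3. Optimal Cost

An *algorithm* may be randomised and adaptive. It knows $\Gamma$, $K$, $\omega$ and the stresses, and it learns about the model only through runs. It is *$\varepsilon$-accurate* if its output satisfies $\mathbb P(|\widehat S-S_\omega|\le\varepsilon)\ge3/4$ for every model in $\mathcal G(\Gamma,K)$. Define
$$N^*:=\frac1{\varepsilon^2}\min\Big\{p,\ \Gamma\sqrt p,\ \frac{\Gamma^2}{\varepsilon}\Big\}.$$

**Theorem 1 (Cost of Sensitivities).**

*(i) Under Assumption 1, for every $\varepsilon\in(0,1)$ and every $\omega$ there is an $\varepsilon$-accurate algorithm that uses at most $CN^*\log^7(K/\varepsilon)$ runs.*

*(ii) Take additive stresses and $\omega\equiv1$. Suppose that $\varepsilon\le c$, $p\ge C\log(1/\varepsilon)$ and $K\ge C\min\{p,\Gamma^2/\varepsilon^2\}^3$. Then every $\varepsilon$-accurate algorithm needs a budget of at least $cN^*$ runs. This holds already for $\{0,1\}$-valued models with a single test, and even if a run at $x$ reveals the germ of that test at $x$.*

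For comparison, the pathwise estimator needs $O(\Gamma^2/\varepsilon^2)$ runs for additive stresses of a smooth model with $\mathbb E|\nabla g|^2\le\Gamma^2$. For fixed $\Gamma$, jumps therefore multiply this cost by $\min\{\sqrt p,1/\varepsilon\}$, up to logarithms.

**Theorem 2 (Square-Root Law).** *Let $\Gamma\le\sqrt p$.*

*(i) Under Assumption 1 there is an estimator $Z$, which does not depend on $\Gamma$, such that on $\mathcal G(\Gamma,K)$*
$$\mathbb EZ=S_\omega,\qquad \mathbb E|Z|^2\le C\,\Gamma\sqrt p\,\log^3(Kp),\qquad \mathbb E[\text{runs}]\le C\log^4(Kp).$$

*(ii) Take additive stresses, $\omega\equiv1$, $p\ge C$ and $K\ge Cp^3$. Suppose an estimator is unbiased on $\mathcal G(\Gamma,K)$, with total variance at most $v$ and at most $N_0$ expected runs there. Then $N_0\,(v+e^{-cp})\ge c\,\Gamma\sqrt p$.*

**Corollary 1 (ES and VaR).** *Let Assumption 1 and the respective condition of Proposition 1 hold, and let $q_\alpha$ be given.*

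*(i) Both parts of Theorem 1 hold for the target $(1-\alpha)\,\mathcal S[\mathrm{ES}_\alpha]$. The constants of the lower bound then depend on $\alpha$.*

*(ii) If $\mathbf 1_{\{L>q_\alpha\}}$ is given by a model in $\mathcal G(\Gamma,K)$, then Theorem 1(i) holds for the target $f(q_\alpha)\,\mathcal S[\mathrm{VaR}_\alpha]$.*

Estimating $q_\alpha$ and $f(q_\alpha)$ are scalar problems that do not involve the stresses. The factor $f(q_\alpha)$ is not needed for a ranking.

## 3. A Branching Estimator

Fix a smoothing scale $\theta\in(0,1]$. Let $\rho$ be the largest power of 2 not exceeding $\theta/(2K)$, and set
$$\delta:=\rho^4,\qquad 2^{-b}:=\rho^{12},\qquad \theta_k:=2^{-k}\theta .$$
Then $36\le b\le C\log(K/\theta)$ and $1/\theta\le2^b$.

Let $r$ be the distribution function with density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. It is $C^2$ and satisfies $r'\le1$ and $|r''|\le2$. Moreover $r'\ge1/2$ on $[-1/2,1/2]$.

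All random variables drawn below are independent.

**Step 1: soften the comparisons.** Draw $U$ uniformly from $[-\rho,\rho]^m$. Set $h_\sigma=g_\sigma$ for strings of length $m$. For strings of length $j-1<m$, set
$$h_\sigma=(1-\pi_\sigma)h_{\sigma0}+\pi_\sigma h_{\sigma1},\qquad \pi_\sigma=r\big((T_\sigma-U_j)/\delta\big).\tag{1}$$
Write $h:=h_\emptyset$. Because $\delta\ll\rho$, very few comparisons are softened at the same point.

**Step 2: choose a level.** Draw $Y$ uniformly from $[0,1]$ and define
$$w:=\sqrt{1+|\nabla h|^2},\qquad z:=\frac{h-Y}{\theta_b\,w},\qquad \phi:=r(z).$$
The function $\phi$ equals $\mathbf 1_{\{h>Y\}}$ outside a very thin layer. Its gradient has a huge variance, which the next step reduces.

**Step 3: branch and average.** Take a complete binary tree of depth $b$ and place $W_\emptyset=W$ at its root. A node $v$ at depth $k-1$ has children at
$$W_{vi}=W_v\cos\theta_k+\xi_{vi}\sin\theta_k,\qquad \xi_{vi}\sim N(0,I_n),\quad i=0,1.$$
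Every $W_v$ is standard normal. Fix $\psi\in C^1[0,1]$ with
$$\psi=0\text{ on }[0,\tfrac1{4b}],\qquad \psi=1\text{ on }[1-\tfrac1{4b},1],\qquad 0\le\psi'\le1+\tfrac1b .$$
Such a function exists because $(1-\frac1{2b})(1+\frac1b)>1$.

At the leaves put $H_v=\phi(W_v)$ and $G_v=\nabla\phi(W_v)$. At depth $k-1$ put
$$H_v=\psi\Big(\frac{H_{v0}+H_{v1}}2\Big),\qquad G_v=\psi'\Big(\frac{H_{v0}+H_{v1}}2\Big)\cos\theta_k\,\frac{G_{v0}+G_{v1}}2.\tag{2}$$
Thus $G_v$ is the gradient of $H_v$ with respect to $W_v$. Write $(H,G)$ for the values at the root.

**Step 4: prune.** Evaluate (2) from the root downwards, generating nodes only when they are needed and storing evaluated leaves. At an internal node, probe $50b^2$ independent uniformly chosen leaves below it.

- If $\phi=0$ at every probe, return $(0,0)$.
- If $\phi=1$ at every probe, return $(1,0)$.
- Otherwise evaluate both children and apply (2).

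Call the result $(\widetilde H,\widetilde G)$. Then draw $\chi\sim\text{Bernoulli}(2^{-b})$, evaluate the entire tree if $\chi=1$, and set
$$(\widehat H,\widehat G):=(\widetilde H,\widetilde G)+2^b\chi\,\big((H,G)-(\widetilde H,\widetilde G)\big).$$

The *pathwise* and *unbiased* estimators are
$$Z^{\mathrm p}:=\omega(Y)\,A(W)\widehat G,\qquad Z^{\mathrm u}:=Z^{\mathrm p}+\omega(Y)\,s(W)\big(\mathbf 1_{\{L>Y\}}-\widehat H\big).$$

**Proposition 2 (Bias, Variance and Work).** *Under Assumption 1, for every model in $\mathcal G(\Gamma,K)$:*

*(i) $\mathbb EZ^{\mathrm u}=S_\omega$ and $\mathbb E|Z^{\mathrm u}|^2\le Cb^3\Gamma(\theta^{-1}+p\theta)$;*

*(ii) $|\mathbb EZ^{\mathrm p}-S_\omega|\le Cb\,\Gamma\theta$ and $\mathbb E|Z^{\mathrm p}|^2\le Cb^3\Gamma/\theta$;*

*(iii) either estimator uses at most $Cb^2(1+b^2\Gamma\theta)$ runs in expectation.*

The ratio $1/2$ between successive scales is what makes both bounds possible. Every generation of the tree has total length $\theta$. Each generation therefore crosses the level set at most $\Gamma\theta$ times on average, which bounds the work. Each also adds at most $C\Gamma/\theta$ to $\mathbb E|G|^2$, which bounds the variance.

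## 4. Fixed Designs and Derivative-Free Methods

An algorithm has a *fixed design* if it chooses all its points $x$, possibly at random, before the first run. Estimators computed from values and derivatives on a single Monte Carlo sample are of this kind. An algorithm is *derivative-free* if it observes only the values $g(x;0)$, at adaptively chosen points.

In either class, the likelihood ratio method is optimal up to logarithms.

**Theorem 3 (Restricted Algorithms).** *Take additive stresses and $\omega\equiv1$. Suppose that $\varepsilon\le c$, $p\ge C\log(1/\varepsilon)$ and $K\ge Cp^2\varepsilon^{-8}$. For every $\Gamma\ge1$, an $\varepsilon$-accurate algorithm that has a fixed design, or is derivative-free, needs a budget of at least $c\,p\,\varepsilon^{-2}/\log^2(1/\varepsilon)$ runs.*

## 5. Application to Credit Risk and Tree Ensembles

Let $X=BW$, where $B$ has unit rows $a_j$ and $\Sigma=BB^\top$ is invertible. A shift of $X_j$ is a Wang-transform stress on any continuous or discrete risk factor obtained from $X_j$ by a quantile transformation.

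Marginal stresses correspond to $A=\Sigma^{-1}B$, and cascade stresses to $A=B$. In both cases $s(x)=Ax$. Assumption 1 holds after dividing by $\|\Sigma^{-1}\|^{1/2}$ and $\|\Sigma\|^{1/2}$, respectively, and errors are measured in these units.

In the following examples, $\Gamma$ does not grow with the number of thresholds. They use Lemma 1 of the Appendix, which in particular gives $V\le1$ for the indicator of a half-space. In each case one can take $K=\max\{4,m,\Gamma\}$.

**Example 1 (Credit portfolio).** Consider the loss $L=\sum_{j=1}^m g_j\mathbf 1_{\{X_j\le d_j\}}$ of Pesenti et al. (2023). Suppose that $0\le g_j\le\bar g_j$ with $\sum_j\bar g_j\le1$. Suppose also that $g_j$ is a $C^2$ function of $W$ whose gradient and Hessian are bounded by $\Gamma_0\bar g_j$. The $j$-th term has variation at most $(1+\Gamma_0)\bar g_j$, so we may take $\Gamma=1+\Gamma_0$.

**Example 2 (Contagion and tranches).** Let $L\in[0,1]$ be any nondecreasing function of the default indicators, such as the outcome of a contagion process. Suppose all obligors load on a common factor, in the sense that $a_j\cdot\nu\ge\kappa>0$ for a unit vector $\nu$. Then we may take $\Gamma=1/\kappa$. The same holds for a hedged position $(1+L_1-L_2)/2$ built from two such losses. The estimator needs neither $\nu$ nor the decomposition.

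**Example 3 (Tree ensembles).** Let $L$ be an average of regression trees, each with at most $k$ linear splits in $X$ and with leaf values in $[0,1]$. Then we may take $\Gamma=k$, whatever the numbers of trees and features.

## 6. Conclusion

For branching models of bounded variation, the number of thresholds affects the cost of sensitivity analysis only logarithmically. For large $p$, the number of stresses enters through its square root, until the cost saturates at order $\Gamma^2/\varepsilon^3$.

The lower bounds are worst-case statements about access through runs. Models with known structure may admit faster tailored methods. We have not optimised the constants or the logarithmic factors, and we have not tested the estimators numerically. The exact logarithmic factors remain open.

## Appendix. Proofs

### A.1. Preliminaries and Proposition 1

The functional $V$ is a seminorm. It is lower semicontinuous under $L^1$ convergence, being a supremum of continuous seminorms. If $h\in C^1$ has a bounded gradient, then
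$$V(h)=\sqrt{2/\pi}\;\mathbb E|\nabla h(W)|.\tag{3}$$
Indeed, $W\cos t+W'\sin t$ and its derivative in $t$ are independent standard normal vectors. Integrating in $t$ gives one inequality, and letting $t\to0$ gives the other.

**Lemma 1.** *Let $\nu$ be a unit vector and let $a_i\cdot\nu\ge\kappa|a_i|>0$ for $i\le k$. Let $h(x)=\Psi(a_1\cdot x,\dots,a_k\cdot x)$, where $\Psi$ is Borel, $[0,1]$-valued and nondecreasing in each argument. Then*
$$V(h)\le\kappa^{-1}\,\mathbb E[(\nu\cdot W)h(W)]\le\kappa^{-1}.$$

*Proof.* If $\Psi\in C^1$ has a bounded gradient, then $|\nabla h|\le\sum_i|a_i|\,\partial_i\Psi\le\kappa^{-1}\nu\cdot\nabla h$. The claim follows from (3) and Gaussian integration by parts.

In general, perturb the $i$-th argument by $t(a_i\cdot\nu)\zeta_i$, with independent $\zeta_i\sim r$, and average. The resulting function is of the smooth kind and lies between $h(x-t\nu)$ and $h(x+t\nu)$. It therefore converges to $h$ in $L^1$ as $t\to0$, and lower semicontinuity applies. ∎

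**Proof of Proposition 1.** Put $\Delta(y)=\mathbb E[s_k(W)\mathbf 1_{\{L>y\}}]$. The stressed distribution function satisfies $F_t=F-t\Delta+o(t)$ uniformly.

The stressed ES equals $\int_0^1\min\{1,(1-F_t(y))/(1-\alpha)\}\,dy$. We have $F<\alpha$ below $q_\alpha$ and $F>\alpha$ above it, so dominated convergence gives the first claim.

For the second claim, $F(q_\alpha)=\alpha$ and $\Delta$ is continuous at $q_\alpha$. Hence, for every $a\in\mathbb R$,
$$F_t(q_\alpha+ta)=\alpha+t\big(af(q_\alpha)-\Delta(q_\alpha)\big)+o(t).$$
Taking $a$ on either side of $\Delta(q_\alpha)/f(q_\alpha)$ brackets the stressed quantile. ∎

### A.2. Proof of the Upper Bounds: Proposition 2 and Theorems 1(i) and 2(i)

**Lemma 2 (Softened Model).** *For every value of $U$, the function $h$ is $C^2$, takes values in $[0,1]$, has a bounded gradient, and satisfies*
$$\|\nabla^2h\|\le2^b,\qquad V(h)\le\Gamma,\qquad \mathbb E|h(W)-L|\le\theta .$$
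*For each $x$, the pair $(\phi(x),\nabla\phi(x))$ can be computed with $C(1+J(x))$ runs. Here $J(x)\ge0$ depends only on $x$ and $U$, and $\mathbb EJ(x)\le2^{-b}$.*

*Proof.* By (1), $h(x)$ is the average of $g(x;U+\delta\zeta)$ over independent $\zeta_j\sim r$. Since $\|U+\delta\zeta\|_\infty\le2\rho\le\theta/K$, the last two bounds follow from Definition 2 and convexity.

We have $|\nabla\pi_\sigma|\le K/\delta$ and $\|\nabla^2\pi_\sigma\|\le3K^2/\delta^2$. Each level of (1) raises the gradient bound by at most $K/\delta$, so $|\nabla h_\sigma|\le2K^2/\delta$ for all $\sigma$. Each level then raises the Hessian bound by at most $11K^3/\delta^2$. Using $K\le1/(2\rho)$, we obtain $\|\nabla^2h\|\le12K^4/\delta^2\le\rho^{-12}=2^b$.

Fix $x$. Call the $j$-th test on a path *tied* if $|T_\sigma(x)-U_j|<\delta$. At an untied test, $\pi_\sigma(x)$ is 0 or 1 and its first two derivatives vanish. Call a path *live* if it follows the comparison with $U_j$ at each of its untied tests.

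Only the outputs and tied tests of live paths enter (1) and its first two derivatives at $x$. The live paths form a binary tree that forks at the ties. They can be enumerated by runs in which $u_j=U_j\pm\delta$ at ties and $u_j=U_j$ elsewhere. Hence $C$ runs per live path yield $h$, $\nabla h$ and $\nabla^2h\,\nabla h$ at $x$. These determine $\phi(x)$ and $\nabla\phi(x)$.

At most 32 live paths have five or fewer ties. Let $J(x)$ count the others. Prescribe $i$ positions of ties and the decisions taken there. The $j$-th test of the corresponding path is then determined by $U_1,\dots,U_{j-1}$. Given these, it is tied with probability at most $\delta/\rho$. Since $2m\delta/\rho\le\rho^2$,
$$\mathbb EJ(x)\le\sum_{i\ge6}\binom mi\Big(\frac{2\delta}\rho\Big)^i\le\sum_{i\ge6}\frac{\rho^{2i}}{i!}\le\rho^{12}.\qquad∎$$

**Lemma 3 (Smoothing).** *We have $|G|\le2e/\theta_b$ and*
$$\mathbb E\big|H-\mathbf 1_{\{L>Y\}}\big|\le C\Gamma\theta,\qquad \mathbb E|G|^2\le Cb\,\Gamma/\theta .$$

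*Proof.* **Leaves.** We have $\nabla\phi=r'(z)\big(\nabla h/(\theta_bw)-z\nabla w/w\big)$ and $|\nabla w|\le2^b\le1/\theta_b$. Together with (3) and the uniform law of $Y$, this gives
$$|\nabla\phi|\le\frac2{\theta_b}\mathbf 1_{\{|z|<1\}},\qquad \mathbb P(|z(W)|<1)\le2\theta_b\,\mathbb Ew(W)\le5\Gamma\theta_b.\tag{4}$$

Let $\langle\cdot\rangle_v$ denote the average over the leaves below $v$. The function $\psi$ fixes 0 and 1 and is $(1+1/b)$-Lipschitz. Induction in (2) therefore yields
$$H_v\le e\langle\phi\rangle_v,\qquad 1-H_v\le e\langle1-\phi\rangle_v,\qquad |G_v|\le e\langle|\nabla\phi|\rangle_v.\tag{5}$$
In particular, $|G_v|\le2e/\theta_b$ and $\mathbb E|G_v|\le10e\Gamma$.

**Approximation.** Put $I_v=\mathbf 1_{\{h(W_v)>Y\}}$. For an edge ending at depth $k$,
$$\mathbb P(I_v\ne I_{vi})=\mathbb E|h(W_v)-h(W_{vi})|\le\Gamma\theta_k.\tag{6}$$
At a leaf, $\phi(W_v)=I_v$ unless $|z(W_v)|<1$. By (5), $|H-I_\emptyset|\le e\langle|\phi-I_\emptyset|\rangle_\emptyset$. By (4) and (6), the right side has expectation at most $e(\Gamma\theta+5\Gamma\theta_b)$. Finally, $\mathbb E|I_\emptyset-\mathbf 1_{\{L>Y\}}|=\mathbb E|h(W)-L|\le\theta$.

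**Second moment.** Let $\mathcal E_k$ be the common value of $\mathbb E|G_v|^2$ at depth $k$. By (4), $\theta_b\mathcal E_b\le20\Gamma$.

Take $v$ at depth $k-1$. Given $(U,Y,W_v)$, the vectors $G_{v0}$ and $G_{v1}$ are independent and identically distributed. Let $\bar G$ be their conditional mean. Gaussian integration by parts in $\xi_{v0}$ gives
$$\bar G\,\sin\theta_k=\mathbb E\big[\xi_{v0}\,(H_{v0}-\tfrac12)\mid U,Y,W_v\big].$$
Testing against unit vectors shows that the right side has norm at most $1/2$. Hence $|\bar G|\le1/\theta_k$, and
$$\mathbb E|\bar G|^2\le\theta_k^{-1}\,\mathbb E|G_{v0}|\le10e\Gamma/\theta_k .$$
By (2), $\mathcal E_{k-1}\le\frac12(1+1/b)^2(\mathcal E_k+\mathbb E|\bar G|^2)$. Since $\theta_{k-1}=2\theta_k$,
$$\theta_{k-1}\mathcal E_{k-1}\le(1+1/b)^2\,(\theta_k\mathcal E_k+10e\Gamma).$$
Iterating gives $\theta\mathcal E_0\le e^2(20+10eb)\Gamma$. ∎

**Lemma 4 (Pruning).** *Given $(W,U,Y)$ and all $\xi_v$, the pair $(\widehat H,\widehat G)$ has mean $(H,G)$. The conditional variance of $\widehat H$ is at most $\theta$, and the conditional total variance of $\widehat G$ is at most $C$. The expected number of runs is at most $Cb^2(1+b^2\Gamma\theta)$.*

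*Proof.* Consider an internal node $v$. If $\langle\phi\rangle_v\le1/(4eb)$, then by (5) the argument of $\psi$ at $v$ is at most $1/(4b)$, and $(H_v,G_v)=(0,0)$. Otherwise, more than a fraction $1/(4eb)$ of the leaves below $v$ have $\phi>0$. All probes miss them with probability at most $e^{-50b/(4e)}\le2^{-6b}$.

The return value $(1,0)$ is handled symmetrically. There are fewer than $2^b$ internal nodes, so $(\widetilde H,\widetilde G)\ne(H,G)$ with conditional probability at most $2^{1-5b}$.

The error of $(\widehat H,\widehat G)$ equals $(2^b\chi-1)\big((H,G)-(\widetilde H,\widetilde G)\big)$. The first factor is independent of the second, with mean zero and variance below $2^b$. Moreover $|H-\widetilde H|\le1$ and $|G-\widetilde G|\le4e/\theta_b\le4e\,2^{2b}$. This proves the claims on mean and variance.

For the work, call an edge *marked* if $I$ differs at its two ends, and a leaf *marked* if $|z|<1$ there. By (4) and (6), the expected number of marks is at most
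$$\sum_{k=1}^b2^k\Gamma\theta_k+2^b\cdot5\Gamma\theta_b=(b+5)\Gamma\theta .$$
If there is no mark below a node, its leaves all have $\phi=0$ or all have $\phi=1$, and the recursion stops there. Each mark lies below at most $b$ internal nodes. So at most $1+2b(b+5)\Gamma\theta$ nodes are visited in expectation, and each requires at most $50b^2$ leaf evaluations. The event $\chi=1$ adds at most one expected leaf evaluation.

By Lemma 2, the number of runs is at most $C$ times the number of leaf evaluations, plus $C\sum_vJ(W_v)$, where the sum runs over all $2^b$ leaves. The positions $W_v$ are independent of $U$, so this sum has expectation at most 1. ∎

**Proof of Proposition 2.** Given $U$, $Y$ and all $\xi_v$, the variable $H$ is a bounded $C^1$ function of $W$ with bounded gradient $G$. Lemma 4 and Assumption 1 give
$$\mathbb EZ^{\mathrm p}=\mathbb E[\omega(Y)s(W)H],$$
and hence $\mathbb EZ^{\mathrm u}=S_\omega$.

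Suppose that $Q\ge0$, $\mathbb Ee^Q\le3$ and $0\le D\le\bar D$ for a constant $\bar D$. Splitting at $Q=8b$ gives
$$\mathbb E[Q^iD]\le(8b)^i\,\mathbb ED+C\bar De^{-4b},\qquad i=1,2.$$
We apply this twice, using Lemma 3.

- With $Q=\|A(W)\|$ and $D=|G|^2\le C2^{4b}$, we get $\mathbb E|A(W)G|^2\le Cb^3\Gamma/\theta$.
- With $Q=|a\cdot s(W)|$ for a unit vector $a$, and $D=|H-\mathbf 1_{\{L>Y\}}|$, we get $\mathbb E[Q^iD]\le Cb^i\Gamma\theta$.

In the second estimate, $i=1$ bounds the bias of $Z^{\mathrm p}$. Summing the case $i=2$ over the coordinate vectors gives $\mathbb E[|s(W)|^2D^2]\le Cb^2p\Gamma\theta$.

By Lemma 4, passing from $G$ to $\widehat G$ adds at most $C$ to the second moment of the pathwise term. Passing from $H$ to $\widehat H$ adds at most $Cp\theta$ to that of the score term. This proves (i) and (ii). Part (iii) is in Lemma 4, with one further run for $L$. ∎

**Proof of Theorem 2(i).** Take $Z=Z^{\mathrm u}$ with $\theta=p^{-1/2}$, so that $\Gamma\theta\le1$ and $b\le C\log(Kp)$. ∎

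**Proof of Theorem 1(i).** Suppose an estimator has bias at most $\varepsilon/2$, total variance at most $v$ and at most $N_0$ expected runs. Average $1+\lfloor32v/\varepsilon^2\rfloor$ independent copies, and abort at eight times the bound on their expected cost. By Chebyshev's and Markov's inequalities, the result is $\varepsilon$-accurate with budget at most
$$8N_0\,(1+32v/\varepsilon^2).\tag{7}$$

Put $\ell=\log(K/\varepsilon)$, and choose the estimator according to the smallest term in $N^*$.

- If it is $p$, use $s(W)\int_0^L\omega(y)\,dy$. Then $N_0=1$ and $v\le Cp$.
- If it is $\Gamma\sqrt p$, then $\Gamma\le\sqrt p\le K/\varepsilon$. Theorem 2(i) gives $N_0\le C\ell^4$ and $v\le C\ell^3\Gamma\sqrt p$.
- If it is $\Gamma^2/\varepsilon$, use $Z^{\mathrm p}$ with $\theta=\varepsilon/(C_1\ell\Gamma)$. Then $b\le C(\ell+\log C_1)$, so the bias is at most $\varepsilon/2$ for a large constant $C_1$. Moreover $N_0\le C\ell^3$ and $v\le C\ell^4\Gamma^2/\varepsilon$. ∎

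### A.3. Proof of the Lower Bounds: Theorems 1(ii) and 2(ii), and Corollary 1

We use two standard facts.

*Amplification.* Fix $\pi_0>0$. Repeat an $\varepsilon$-accurate algorithm a constant number of times, depending on $\pi_0$, and return an output that lies within $2\varepsilon$ of a majority of the outputs. The error is then at most $3\varepsilon$ with probability at least $1-\pi_0$.

*Entropy.* Let $P$ be the law of a vector with independent standard normal or Rademacher coordinates. For any law $Q$,
$$\Big|\int x\,dQ(x)\Big|^2\le2\,\mathrm{KL}(Q\,\|\,P).\tag{8}$$
This follows by optimising over $a$ in the variational inequality $\int a\cdot x\,dQ\le\mathrm{KL}(Q\|P)+|a|^2/2$.

The hard models assign binary labels to exponentially many cells, whose total surface area is only of order $\sqrt d$.

**Lemma 5 (Labelled Cells).** *Let $d\ge2$. There are unit vectors $a_j\in\mathbb R^d$, disjoint sets $C_j\subset\mathbb R^d$ and weights $\gamma_j\ge\mathbb P(W\in C_j)$ with $\sum_j\gamma_j=1$, for $j=1,\dots,M$, such that the following hold.*

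*(i) The vectors $\mu_j=\mathbb E[W\mathbf 1_{C_j}(W)]$ satisfy $\sum_ja_j\cdot\mu_j\ge c\sqrt d$ and $\sum_j|\mu_j|^2\le de^{-d/8}$.*

*(ii) For any labels $B_j\in\{0,1\}$, the function $\sum_jB_j\mathbf 1_{C_j}$ is given by a model with one test. This model lies in $\mathcal G(\Gamma,K)$ if $\Gamma\ge2\sqrt d\sum_jB_j\gamma_j$ and $K\ge Cd^3$.*

*(iii) The germ of the test at any point depends on at most one label, whose index is determined by the point.*

*Proof.* Let $\{a_j\}$ be a maximal set of unit vectors with pairwise inner products at most $1/2$. A volume comparison gives $M\le3^d$.

Let $D_j$ be the cone on which $a_j\cdot x$ is largest, and put $\gamma_j=\mathbb P(W\in D_j)$. By maximality, $a_j\cdot x\ge|x|/2$ on $D_j$. A spherical cap $\{a\cdot x\ge t\}$ has normalised measure at most $e^{-dt^2/2}$ (Ball 1997, Lemma 2.2), so $\gamma_j\le e^{-d/8}$. Since $D_j$ is a cone, $\mathbb E[|W|\mathbf 1_{D_j}]\le\gamma_j\sqrt d$.

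With $\beta=d^{3/2}$, define
$$\lambda_j(x)=-\log\sum_{k\ne j}e^{\beta(a_k-a_j)\cdot x},\qquad C_j(t)=\{\lambda_j>t\},\qquad C_j=C_j(2).$$
The closed sets $\{\lambda_j\ge1\}$ lie in the interiors of the cones, so they are disjoint. We have $|\nabla\lambda_j|\le2\beta$, $\|\nabla^2\lambda_j\|\le\beta^2$ and $\lambda_j\ge-\log M$ on $D_j$. For $y\ge0$ and Borel sets $E$,
$$\lambda_j(x+ya_j)\ge\lambda_j(x)+\frac{\beta y}2,\qquad \mathbb P(W\in E+ya_j)=\mathbb E\big[\mathbf 1_E(W)e^{-ya_j\cdot W-y^2/2}\big].\tag{9}$$

For (i), take $y=2(3+\log M)/\beta\le9/\sqrt d$. Then $D_j+ya_j\subset C_j\subset D_j$. Since $a_j\cdot x\ge|x|/2$ on $D_j$, the change of variables in (9) gives
$$\sum_ja_j\cdot\mu_j\ge\tfrac12\,\mathbb E\big[|W|e^{-y|W|-y^2/2}\big]\ge c\sqrt d .$$
The second bound in (i) follows from $|\mu_j|\le\gamma_j\sqrt d$.

For (ii), use the outputs 0 and 1 and the test
$$T=\sum_jB_j\,r(\lambda_j-2)-\tfrac12 .$$
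The summands have disjoint closed supports. This proves (iii) and bounds the first two derivatives of $T$ by $9d^3$.

For $|u|\le1/4$ we have $g(\cdot\,;u)=\sum_jB_j\mathbf 1_{C_j(t)}$ for some $t$ with $|t-2|\le2|u|$. The indicator of $C_j(t)$ is nondecreasing in the forms $(a_j-a_k)\cdot x$. Also
$$(a_j-a_k)\cdot a_j=\tfrac12|a_j-a_k|^2\ge\tfrac12|a_j-a_k| .$$
Lemma 1 therefore gives $V(\mathbf 1_{C_j(t)})\le2\gamma_j\sqrt d$, which verifies part 3 of Definition 2.

For part 2, let $1\le t<t'\le3$ and $y=2(t'-t)/\beta$. Then $C_j(t)+ya_j\subset C_j(t')$. By (9), the set $C_j(t)\setminus C_j(t')$ has probability at most $\gamma_j(y\sqrt d+y^2/2)$. Summing over $j$ gives $\mathbb E|g(W;u)-L|\le C|u|$. ∎

**Proof of Theorem 1(ii).** We use the models of Lemma 5 on the first $d\le p$ coordinates. Their sensitivity is $S=\sum_jB_j\mu_j$.

**Parameters.** Fix an absolute constant $c_0\in(0,1]$ with $\sqrt{2/\pi}\sum_ja_j\cdot\mu_j\ge c_0\sqrt d$ for all $d\ge2$. Put $\pi_0=c_0^2/64$ and $\tau=\sqrt{160}\,\varepsilon/c_0$. For a constant $0<c_1\le\pi_0/4$, set
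$$\eta=\max\big\{2\tau,\ c_1\min\{1,\Gamma/\sqrt p\}\big\},\qquad d=\Big\lfloor\min\Big\{p,\Big(\frac{\pi_0\Gamma}{4\eta}\Big)^2\Big\}\Big\rfloor .$$
Either $d=p$, or $\eta=2\tau$ and $d\ge c\Gamma^2/\varepsilon^2$. Under the hypotheses of the theorem, both cases give
$$\eta\le\tfrac12,\qquad de^{-d/8}\le\varepsilon^2,\qquad d\le\min\{p,\Gamma^2/\varepsilon^2\},\qquad d\eta/\varepsilon^2\ge cN^* .\tag{10}$$

**Prior.** Draw $\zeta\sim N(0,I_d)$. Given $\zeta$, let the labels be independent with
$$\mathbb P(B_j=1\mid\zeta)=\eta+\tau\operatorname{sgn}(a_j\cdot\zeta).$$
By Markov's inequality, with probability at least $1-\pi_0$,
$$\sum_jB_j\gamma_j\le2\eta/\pi_0.\tag{11}$$
On this event the model lies in $\mathcal G(\Gamma,K)$.

We have $\mathbb E[S\mid\zeta]=\eta\sum_j\mu_j+\mu$, where $\mu:=\tau\sum_j\operatorname{sgn}(a_j\cdot\zeta)\mu_j$. The vector $\mu/\tau$ is the mean of $W$ times a function bounded by 1, so $|\mu|\le\tau$. By Lemma 5(i) and (10),
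$$\mathbb E[\zeta\cdot\mu]\ge c_0\tau\sqrt d,\qquad \mathbb E\big|S-\mathbb E[S\mid\zeta]\big|^2\le\varepsilon^2 .$$

**An accurate algorithm must learn $\zeta$.** Amplify an $\varepsilon$-accurate algorithm with budget $N$ to failure probability $\pi_0$. This takes at most $CN$ runs. Let $\widehat\mu$ be the projection of $\widehat S-\eta\sum_j\mu_j$ onto the ball of radius $\tau$ in $\mathbb R^d$.

Outside an event of probability $2\pi_0$, we have $|\widehat\mu-\mu|\le3\varepsilon+|S-\mathbb E[S\mid\zeta]|$. On that event, $|\widehat\mu-\mu|\le2\tau$. Thus
$$\mathbb E|\widehat\mu-\mu|^2\le20\varepsilon^2+8\pi_0\tau^2=(c_0\tau/2)^2 .$$
By the Cauchy–Schwarz inequality, $\mathbb E[\zeta\cdot\widehat\mu]\ge c_0\tau\sqrt d/2$.

Let $\mathcal H$ consist of the algorithm's random seed and the labels met by its runs. Then $\widehat\mu$ is a function of $\mathcal H$ with norm at most $\tau$, so $\mathbb E|\mathbb E[\zeta\mid\mathcal H]|\ge c_0\sqrt d/2$. Applying (8) to the posterior law of $\zeta$, the mutual information satisfies
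$$I(\zeta;\mathcal H)\ge c_0^2d/8 .$$

**Each run reveals little.** Let $Q$ be the law of $\mathcal H$ when the labels are independent Bernoulli$(\eta)$. Then $I(\zeta;\mathcal H)\le\mathbb E\,\mathrm{KL}(P_{\mathcal H\mid\zeta}\,\|\,Q)$.

By Lemma 5(iii), each run meets at most one new label. By the chain rule, a new label adds at most $\tau^2/(\eta(1-\eta))\le2\tau^2/\eta$ to this divergence. Therefore $CN\tau^2/\eta\ge c_0^2d/8$, and (10) gives $N\ge cN^*$. ∎

**Proof of Theorem 2(ii).** Take $\varepsilon=e^{-p/C}$, with $C$ as in Theorem 1(ii). For large $p$ that theorem applies, and $N^*=\Gamma\sqrt p/\varepsilon^2$. Comparing with the budget (7) gives $N_0(\varepsilon^2+32v)\ge c\,\Gamma\sqrt p$. ∎

**Proof of Corollary 1.** The upper bounds follow from Proposition 1 and Theorem 1(i). For VaR, the theorem is applied to the tail indicator with $\omega\equiv1$.

For the lower bound, take $c_1$ and $\varepsilon$ in the proof of Theorem 1(ii) so small that $2\eta/\pi_0<1-\alpha$. On the event (11) we then have $\mathbb P(L=1)<1-\alpha$. Hence $q_\alpha=0$ and $(1-\alpha)\mathcal S[\mathrm{ES}_\alpha]=S$, and that proof applies unchanged. ∎

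### A.4. Proof of Theorem 3

Let $k$ be the largest integer with $2^k(k+1)^2\le1/(700\varepsilon^2)$. Put $M=2^k$ and $d=p-k$. Then $M\ge c\,\varepsilon^{-2}/\log^2(1/\varepsilon)$ and $d\ge p/2$.

Amplify the algorithm to failure probability $\pi_0=10^{-4}$. This preserves both restrictions. It suffices to show that the amplified budget $N$ exceeds $Md/4$, so suppose that $N\le Md/4$.

**The models.** Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^d$. Draw $\zeta_1,\dots,\zeta_M$ uniformly from $\{\pm d^{-1/2}\}^d$ and $t$ uniformly from $[0,1]$, all independently. The first $k$ tests are the coordinates of $x'$, and they select an orthant $j\le M$. The last test is
$$r\big((\zeta_j\cdot x''-t)/\delta_0\big)-\tfrac12,\qquad \delta_0:=\pi_0/(M^2d).$$
The output is $1/(k+1)$ if this test exceeds its threshold, and 0 otherwise.

For $\|u\|_\infty\le1/4$, every test defines a half-space. A change of output requires one of the first $k$ half-spaces, or that of the current orthant, to be crossed. Since the orthant is independent of the last $d$ drivers, Lemma 1 gives $V\le1$. The other conditions of Definition 2 hold for $K\ge Cp^2\varepsilon^{-8}$.

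The last $d$ coordinates of the sensitivity equal $\varphi(t)\bar\zeta/(k+1)$. Here $\varphi$ is the standard normal density and $\bar\zeta=M^{-1}\sum_j\zeta_j$.

**Reduction to bits.** A derivative-free run reveals only a bit $\mathbf 1_{\{\zeta_j\cdot x''>t\}}$. In a fixed design, with probability at least $1-2NM\delta_0\ge1-\pi_0$, no design point is within $\delta_0$ of any of the $M$ hyperplanes. On that event, a run again reveals only such a bit.

In both cases we obtain a procedure that knows $t$ and asks $N$ binary questions, each about a single $\zeta_j$. It estimates $\bar\zeta$ within $13(k+1)\varepsilon$ with probability at least $1-2\pi_0$.

Project its output onto the ball of radius $10/\sqrt M$. Since $\mathbb E|\bar\zeta|^4\le3/M^2$, the mean square error is at most
$$169(k+1)^2\varepsilon^2+\frac{12}{100M}+\frac{800\pi_0}M<\frac1{2M}.\tag{12}$$
The second term covers the event that $\bar\zeta$ lies outside the ball. The third covers failure when it lies inside.

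**Too few bits.** Condition on $t$, the seed and the answers. The posterior law of $(\zeta_j)_j$ is uniform on a product set $\prod_jQ_j$. The expectation of $\sum_j\log(2^d/|Q_j|)$ is the conditional entropy of the answers, so it is at most $N$.

By (8), the posterior means $\widehat\zeta_j$ satisfy $\mathbb E\sum_j|\widehat\zeta_j|^2\le2N/d\le M/2$. The $\zeta_j$ are independent under the posterior, so every estimator of $\bar\zeta$ has mean square error at least
$$M^{-2}\,\mathbb E\sum_j\big(1-|\widehat\zeta_j|^2\big)\ge\frac1{2M}.$$
This contradicts (12). ∎

## References

Arya G, Schauer M, Schäfer F, Rackauckas C (2022) Automatic differentiation of programs with discrete randomness. *Advances in Neural Information Processing Systems* 35.

Ball K (1997) An elementary introduction to modern convex geometry. *Flavors of Geometry*, MSRI Publications 31, 1–58.

Baur W, Strassen V (1983) The complexity of partial derivatives. *Theoretical Computer Science* 22:317–330.

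Broadie M, Glasserman P (1996) Estimating security price derivatives using simulation. *Management Science* 42(2):269–285.

Duchi JC, Jordan MI, Wainwright MJ, Wibisono A (2015) Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory* 61(5):2788–2806.

Fournié E, Lasry JM, Lebuchoux J, Lions PL, Touzi N (1999) Applications of Malliavin calculus to Monte Carlo methods in finance. *Finance and Stochastics* 3:391–412.

Fu MC, Hong LJ, Hu JQ (2009) Conditional Monte Carlo estimation of quantile sensitivities. *Management Science* 55(12):2019–2027.

Giles MB (2009) Vibrato Monte Carlo sensitivities. *Monte Carlo and Quasi-Monte Carlo Methods 2008* (Springer), 369–382.

Giles MB, Glasserman P (2006) Smoking adjoints: Fast Monte Carlo Greeks. *Risk* 19(1):88–92.

Giles MB, Haji-Ali AL (2024) Multilevel path branching for digital options. *Annals of Applied Probability*; arXiv:2209.03017.

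Glynn PW (1990) Likelihood ratio gradient estimation for stochastic systems. *Communications of the ACM* 33(10):75–84.

Griewank A, Walther A (2008) *Evaluating Derivatives*, 2nd ed. (SIAM).

Haji-Ali AL, Spence J, Teckentrup AL (2022) Adaptive multilevel Monte Carlo for probabilities. *SIAM Journal on Numerical Analysis* 60(4):2125–2149.

Hong LJ (2009) Estimating quantile sensitivities. *Operations Research* 57(1):118–130.

Kindler G, O'Donnell R, Rao A, Wigderson A (2008) Spherical cubes and rounding in high dimensions. *49th IEEE Symposium on Foundations of Computer Science*, 189–198.

Kreikemeyer JN, Andelfinger P (2023) Smoothing methods for automatic differentiation across conditional branches. arXiv:2310.03585.

Ledoux M (1994) Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bulletin des Sciences Mathématiques* 118:485–510.

Lee W, Yu H, Yang H (2018) Reparameterization gradient for non-differentiable models. *Advances in Neural Information Processing Systems* 31.

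Peng Y, Fu MC, Hu JQ, Heidergott B (2018) A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Operations Research* 66(2):487–499.

Pesenti SM, Millossovich P, Tsanakas A (2021) Cascade sensitivity measures. *Risk Analysis* 41(12):2392–2414.

Pesenti SM, Millossovich P, Tsanakas A (2023) Differential quantile-based sensitivity in discontinuous models. arXiv:2310.06151.

Pisier G (1986) Probabilistic methods in the geometry of Banach spaces. *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241.

Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. *Operations Research* 63(5):1026–1043.

Suh HJT, Simchowitz M, Zhang K, Tedrake R (2022) Do differentiable simulators give better policy gradients? *39th International Conference on Machine Learning*.
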